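# A SHORT CONVERGENCE PROOF FOR TWO-PHASE SPARSE MARKOWITZ PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the two-phase approach of Wang and Sun, which selects a portfolio of least $\ell_1$ norm among the solutions of a Markowitz problem. We give a short, elementary proof of their convergence theorem for its sample average approximation (SAA), for i.i.d. returns with finite second moments under a Slater condition. The proof rests on one observation: a trade between two optimal portfolios has zero return in every sample. The theorem as originally stated fails in one degenerate case, in which every asset has the target expected return and the minimal variance is positive. We prove this failure, and we prove the full theorem in every other case.

*2020 Mathematics Subject Classification.* Primary: 90C15, 90C33; Secondary: 91G10.

*Key words and phrases.* Markowitz portfolio, least $\ell_1$ norm solution, linear complementarity problem, sample average approximation.

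## 1. Introduction.

In the mean-variance model of Markowitz [10], an investor holds $m$ securities whose random return vector $r$ has mean $\mu$ and covariance matrix $C$. Given a target return $\rho$ and a finite bound $\eta\ge1$ on the gross position, the investor solves

$$
\min\ w^TCw\quad\text{s.t.}\quad \mu^Tw=\rho,\quad 1_m^Tw=1,\quad \|w\|_1\le\eta. \tag{1}
$$

If $C$ is singular, there may be many solutions, and one with few positions is preferred. In addition, $\mu$ and $C$ must be estimated from data. Two lines of earlier work address these issues.

1. *Sparse selection:* Sparsity can be encouraged by an $\ell_1$ penalty [2] or imposed by a cardinality constraint [5]. Chen and Xiang [3] instead look for sparse points in the solution set of a linear complementarity problem (LCP).

2. *Consistency of the SAA method:* The general theory is presented in [11, Chapter 5]. Portfolio models are treated in [7] and [13], and sampled equality constraints in [8].

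Wang and Sun [12] join these lines. Their first phase solves (1) as an LCP, and their second phase minimizes the $\ell_1$ norm over its solution set. Their main theoretical result, [12, Proposition 4], states that the optimal values and solutions of the sampled second phase converge to the true ones.

Their argument is the only earlier one that we know for this result. It imports from [13] a multiplier bound and a convergence theorem for Karush–Kuhn–Tucker (KKT) pairs. It then obtains convergence of the second-phase constraints from a uniform law of large numbers, and invokes a general consistency theorem for problems with sampled constraints. The last step needs more than convergence of the coefficients, as Example 2 shows.

We replace this chain by a direct argument. If a limit of sampled solutions did not have least $\ell_1$ norm, some trade toward another optimal portfolio would reduce its norm. That trade has mean zero and variance zero, so it changes no sampled return. It would therefore improve the sampled solutions too, which is impossible. Apart from elementary linear algebra and compactness, the convergence proof uses only the strong law of large numbers and the KKT theorem for linear constraints.

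The statement needs one correction. In [12], the Mangasarian–Fromovitz constraint qualification is inferred from the Slater condition, which tacitly requires $\mu\ne\rho1_m$. We show that, under the Slater condition, the conclusion of [12, Proposition 4] holds if and only if $\mu\ne\rho1_m$ or the optimal value of (1) is zero. Our proof thus covers every case in which that proposition is true.

We write $1_m$ for the vector of $m$ ones, $\|\cdot\|$ for the Euclidean norm and its operator norm, and w.p.1 for "with probability one". Vector inequalities are componentwise. The deviation of a set $S_1$ from a set $S_2$ is $\mathbb D(S_1,S_2)=\sup_{x\in S_1}\inf_{x'\in S_2}\|x-x'\|$.

Section 2 describes the two phases. Section 3 proves the convergence theorem and settles the degenerate case. Section 4 gives two examples, and Section 5 concludes.

## 2. The model and the two-phase approach.

Split a portfolio as $w=w^+-w^-=Ju$, where $u=(w^+,w^-)\ge0$ and $J=(I,-I)$. Put $e=1_{2m}$ and

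$$
H=J^TCJ,\quad A=\begin{pmatrix}\mu^TJ\\ 1_m^TJ\end{pmatrix},\quad a=\begin{pmatrix}\rho\\1\end{pmatrix},\quad G=\begin{pmatrix}A\\-A\\-e^T\end{pmatrix},\quad b=\begin{pmatrix}a\\-a\\-\eta\end{pmatrix}.
$$

The first phase is

$$
\min\ \tfrac12u^THu\quad\text{s.t.}\quad Gu\ge b,\quad u\ge0. \tag{2}
$$

Its feasible set is compact, and $J$ maps it onto the feasible set of (1). The least value of $u^THu$ on this set is therefore the optimal value of (1), which we denote by $\sigma^2$.

The KKT theorem for convex quadratic programs with linear constraints (see [4, Section 1.2]) says that $u$ solves (2) if and only if there is a *multiplier* $y\in\mathbb R^5$ with

$$
(u,y)\ge0,\quad Hu\ge G^Ty,\quad Gu\ge b,\quad u^THu=b^Ty. \tag{3}
$$

With $x=(u,y)$, this is the LCP $x\ge0$, $Mx+q\ge0$, $x^T(Mx+q)=0$, where

$$
M=\begin{pmatrix}H&-G^T\\G&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-b\end{pmatrix}.
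$$

Given any solution $\hat x=(\hat u,\hat y)$ of (3), the second phase is the linear program

$$
\begin{aligned}
\min\quad& e^Tu\\
\text{s.t.}\quad&(u,y)\ge0,\quad Hu\ge G^Ty,\quad Gu\ge b,\\
&Hu=H\hat u,\quad b^Ty=b^T\hat y.
\end{aligned} \tag{4}
$$

This is problem (13) of [12]. The following fact is classical, see [9] and [4, Theorem 3.1.7]. We include the standard proof.

**Proposition 1.** *The feasible set of (4) is the solution set of (3). In particular, $Hu$ is the same for all solutions of (3).*

**Proof.** If $x$ solves (3), then

$$
(u-\hat u)^TH(u-\hat u)=(x-\hat x)^TM(x-\hat x)=-x^T(M\hat x+q)-\hat x^T(Mx+q)\le0.
$$

Since $H$ is positive semidefinite, $Hu=H\hat u$. Moreover, whenever $Hu=H\hat u$, we have $u^THu=\hat u^TH\hat u=b^T\hat y$, so the last equations of (3) and (4) are equivalent. $\square$

**Remark 1.** The paper [12] also quotes a recovery result from [3] as its Theorem 2.2, which plays no part in the convergence analysis. It assumes that the restricted isometry and orthogonality constants of $H$ satisfy $\delta_{2s}<1$ or $\delta_s+\theta_{s,s'}+\theta_{s,2s'}<1$, with $s,s'\ge1$. For the present $H$ that statement holds vacuously. Columns $1$ and $m+1$ of $H$ are opposite vectors $h$ and $-h$, so $\delta_{2s}\ge1$ and $\delta_s+\theta_{s,s'}\ge(1-\|h\|^2)+\|h\|^2=1$.

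## 3. The SAA method and its convergence.

Assume $\mathbb E\|r\|^2<\infty$, and let $r^1,r^2,\dots$ be independent copies of $r$. Define

$$
\mu_N=\frac1N\sum_{j=1}^Nr^j,\qquad C_N=\frac1N\sum_{j=1}^N(r^j-\mu_N)(r^j-\mu_N)^T.
$$

Replacing $(\mu,C)$ by $(\mu_N,C_N)$ gives matrices $H_N,A_N,G_N$ and problems $(2)_N$, $(3)_N$, $(4)_N$, to which Proposition 1 also applies. Problem $(4)_N$ is problem (14) of [12]. Let $v^*$ and $v_N$ be the optimal values of (4) and $(4)_N$. The Slater condition of [12] reads as follows.

**Assumption 1.** Some $u_0>0$ satisfies $Au_0=a$ and $e^Tu_0<\eta$.

The next proposition contains all the probability needed for convergence. Its second part is the familiar fact that a riskless position remains riskless in the sample. Preservation of rank plays a similar role in the consistency of generalized inverses of covariance estimators [1].

**Proposition 2.** *W.p.1, we have $H_N\to H$ and $G_N\to G$, and for all $N$ and all $d\in\mathbb R^{2m}$,*

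$$
Hd=0\quad\Longrightarrow\quad H_Nd=0\ \text{ and }\ G_Nd=Gd. \tag{5}
$$

**Proof.** The limits follow from the strong law applied to $r$ and $rr^T$. If $Cw=0$, then $(r^j-\mu)^Tw$ has mean and variance zero, so it vanishes w.p.1. By taking a basis of $\ker C$, we get this on a single event of probability one for all $j$ and all $w\in\ker C$. On that event, $\mu_N^Tw=\mu^Tw$ and $C_Nw=0$ for all such $w$. Finally, $Hd=0$ implies $Jd\in\ker C$. $\square$

**Theorem 3.1.** *Let Assumption 1 hold, and suppose that $\mu\ne\rho1_m$ or $\sigma^2=0$. Then there is a nonrandom $R$ with the following property. Let $K\subset\mathbb R^{2m+5}$ be any compact set containing $\{x:\|x\|_1\le R\}$, and let $S$ and $S_N$ be the sets of optimal solutions of (4) and $(4)_N$ that lie in $K$. Then*

*(i) $S$ is nonempty;*

*(ii) w.p.1, $S_N$ is nonempty for all large $N$;*

*(iii) w.p.1, $v_N\to v^*$ and $\mathbb D(S_N,S)\to0$.*

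**Proof.** Fix a sample path on which Proposition 2 holds.

(i) and (ii). We treat both parts at once, letting $N=\infty$ stand for the true data. If $(2)_N$ is feasible, its solution set is nonempty and compact, so it has a solution $u$ with least $e^Tu$. By Proposition 1, $(u,y)$ is optimal for $(4)_N$ for every multiplier $y$ of $u$. Since $\|u\|_1\le\eta$, it suffices to prove feasibility and to bound one multiplier.

If $\sigma^2=0$, a solution of (2) lies in $\ker H$. By (5), it is feasible for $(2)_N$ with value zero. Hence $H_Nu=0$, and $y=0$ is a multiplier. We take $R=\eta$.

If $\mu\ne\rho1_m$, we use the classical device of testing the multiplier against Slater points (compare [6]). The matrix $A$ has rank two, since $\mu=c1_m$ and $Au_0=a$ would force $c=\rho$. For large $N$ we may therefore define

$$
z_N(t)=u_0+A_N^T(A_NA_N^T)^{-1}(a+\epsilon t-A_Nu_0),\qquad t\in\{-1,0,1\}^2.
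$$

As $z_\infty(t)\to u_0$ when $\epsilon\to0$, we can fix a nonrandom $\epsilon>0$ such that these nine points satisfy

$$
A_Nz_N(t)=a+\epsilon t,\qquad z_N(t)>0,\qquad e^Tz_N(t)<\eta-\epsilon \tag{6}
$$

for $N=\infty$, and hence for all large $N$. In particular, $z_N(0)$ is feasible for $(2)_N$.

Write a multiplier of $u$ as $y=(y^+,y^-,y_5)$ with $y^\pm\in\mathbb R^2$. Subtracting $\min(y^+,y^-)$ from both $y^+$ and $y^-$ changes neither $G_N^Ty$ nor $b^Ty$. We may thus assume $\|y\|_1=\|y^+-y^-\|_1+y_5$. For $z=z_N(\operatorname{sign}(y^+-y^-))$, relations (6) and $(3)_N$ give

$$
\epsilon\|y\|_1\le y^T(G_Nz-b)\le z^TH_Nu-u^TH_Nu\le\eta^2\|H_N\|.
$$

So $R=\eta+\eta^2(\|H\|+1)/\epsilon$ suffices.

(iii). Suppose that points $(u_N,y_N)\in S_N$ converge along a subsequence to $(\bar u,\bar y)\in K$. Passing to the limit in $(3)_N$ shows that $(\bar u,\bar y)$ solves (3). We claim that it belongs to $S$.

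If not, take $(u^*,y^*)\in S$ and put

$$
d=\tfrac12(u^*-\bar u).
$$

Then $e^Td<0$ and $Ad=0$, so $Gd\ge0$. Also $Hd=0$ by Proposition 1. Hence (5) gives

$$
H_Nd=0,\qquad G_Nd\ge0.
$$

Far along the subsequence, we have $u_N+d\ge u_N-\bar u/2\ge0$. Indeed, a coordinate of $u_N-\bar u/2$ is nonnegative where $\bar u$ vanishes, and has a positive limit elsewhere. Thus $(u_N+d,y_N)$ satisfies every constraint of $(4)_N$. Its objective value is $v_N+e^Td<v_N$, a contradiction.

Since $K$ is compact, the claim gives $\mathbb D(S_N,S)\to0$. Finally, $|v_N-v^*|\le\|e\|\,\mathbb D(S_N,S)\to0$. $\square$

The convergence proof is now complete. We next show that the conclusion is false throughout the excluded case.

**Proposition 3.** *Let Assumption 1 hold, with $\mu=\rho1_m$ and $\sigma^2>0$. Then no compact set $K$ satisfies all of (i)–(iii).*

**Proof.** Suppose that some $K$ does. Fix a solution $u^*$ of (2), and put $\Delta_N=J^T(\mu_N-\mu)$, so that $\Delta_N^T$ is the first row of $G_N-G$.

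Every $(u,y)\in S_N$ satisfies $\Delta_N^Tu=\rho-\rho1_m^TJu=0$. By Propositions 1 and 2, w.p.1 every $(u',y')\in S$ satisfies $\Delta_N^Tu'=\Delta_N^Tu^*$. Taking a point of $S_N$ and a nearest point of $S$, we obtain, for large $N$,

$$
|\Delta_N^Tu^*|\le\|\Delta_N\|\,\mathbb D(S_N,S).
$$

Hence $\Delta_N^Tu^*/\|\Delta_N\|\to0$ w.p.1, where $0/0=0$. By the central limit theorem, $\sqrt N\|\Delta_N\|$ is bounded in probability, so $\sqrt N\Delta_N^Tu^*\to0$ in probability. But the same theorem gives this sequence a normal limit with variance $(u^*)^THu^*=\sigma^2>0$, a contradiction. $\square$

## 4. Examples.

The first example shows that the excluded case occurs. The second shows why the proof uses (5).

**Example 1.** Let $m=2$ and $\eta=2$, and let the two returns be independent normal variables with mean $\rho$ and variance one. Assumption 1 holds with $u_0=(0.6,0.6,0.1,0.1)$, and $\sigma^2=1/2$. By Proposition 3, Assumption 1 alone does not imply (i)–(iii).

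**Example 2.** Let $m=3$, $\mu=(0,0,1)^T$, $C=\operatorname{diag}(0,0,1)$, $\rho=0$ and $\eta=4$. Then $\mu\ne\rho1_m$, and Assumption 1 holds with $u_0=(1.1,0.1,0.1,0.1,0.1,0.1)$. The optimal portfolios are the feasible vectors $(t,1-t,0)$, so $v^*=1$.

Keep $\mu$ fixed and replace $C$ by $C+N^{-1}cc^T$, where $c=(1,2,0)^T$. The only optimal portfolio is now $(2,-1,0)$, so the second phase has value $3$ for every $N$. Yet all coefficients of the second phase converge to the true ones, since the right-hand sides of its equality constraints are zero throughout. This perturbation violates (5), so w.p.1 it does not arise from sampling.

## 5. Conclusions.

The sampled two-phase approach converges because sampling preserves the trades that connect optimal portfolios. One such trade, together with a bound on the multipliers, proves the theorem of Wang and Sun. For i.i.d. returns with finite second moments and under their Slater condition, the theorem holds exactly when $\mu\ne\rho1_m$ or the minimal variance is zero.

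## REFERENCES

[1] D. W. K. Andrews, Asymptotic results for generalized Wald tests, *Econometric Theory*, 3 (1987), 348–358.

[2] J. Brodie, I. Daubechies, C. De Mol, D. Giannone and I. Loris, Sparse and stable Markowitz portfolios, *Proceedings of the National Academy of Sciences*, 106 (2009), 12267–12272.

[3] X. Chen and S. Xiang, Sparse solutions of linear complementarity problems, *Mathematical Programming*, 159 (2016), 539–556.

[4] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, MA, 1992.

[5] J. Gao and D. Li, Optimal cardinality constrained portfolio selection, *Operations Research*, 61 (2013), 745–761.

[6] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, *Mathematical Programming*, 12 (1977), 136–138.

[7] Z. Hu, Statistical properties of mean-variance portfolio optimization, in *Proceedings of the 2025 Winter Simulation Conference*, 2025.

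[8] T. Lew, R. Bonalli and M. Pavone, Sample average approximation for stochastic programming with equality constraints, arXiv:2206.09963.

[9] O. L. Mangasarian, A simple characterization of solution sets of convex programs, *Operations Research Letters*, 7 (1988), 21–26.

[10] H. Markowitz, Portfolio selection, *The Journal of Finance*, 7 (1952), 77–91.

[11] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[12] Q. Wang and H. Sun, Sparse Markowitz portfolio selection by using stochastic linear complementarity approach, *Journal of Industrial and Management Optimization*, 14 (2018), 541–559.

[13] H. Xu and D. Zhang, Monte Carlo methods for mean-risk optimization and portfolio selection, *Computational Management Science*, 9 (2012), 3–29.
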